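\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Per-Window Rate Guarantees under Arbitrary Fading in OFDMA Networks with a Slow Multiplicative Index-Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 5G rate guarantee refers to the throughput measured over a fixed averaging window, and the channel may vary as slowly as that window. We study guarantees such as ``the window throughput is below its target at most 1\% of the time,'' with no statistical model of the channel. Each slice multiplies its scheduling indices by a weight, which it adjusts slowly according to its own violations. We assume rate regions with a substitutes property, which OFDMA has, and a curvature condition that holds for $\ln(1+\theta)$ and all shifted $\alpha$-fair utilities. Suppose that, in hindsight, some slowly varying weights would have met the guarantees with a margin and with bounded bursts of violations. We prove that the online rule then meets them in the long run. Moreover, it gives every best-effort user, in every slot, nearly as much throughput as any such weights. On a stationary ergodic channel, the weights concentrate between the least feasible weights of slightly looser and slightly tighter guarantees. These results hold at any window length if each slot is optimized exactly. The usual gradient rule adds an error of order $\sqrt{a}$, where $a$ is the averaging step-size. We also show that the trade-off between accuracy and excess violations has the optimal order. In contrast, with a capped additive index-bias and the utility $\ln(1+\theta)$, deciding whether feasible biases exist is NP-hard for small $a$ and peak rates above one.
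\end{abstract}

\section{Introduction}

A network slice is sold together with a service level agreement. For guaranteed rate services, the 5G standard measures throughput over an averaging window whose default length is $2000$~ms \cite{3gpp}. A customer therefore cares about how often the window throughput is too low. A guarantee on the long-run mean does not control this: if the throughput fluctuates evenly about its target, half of the windows miss it.

We consider a scheduler that allots rates to UEs (user equipments) according to indices computed from their exponentially weighted moving average (EWMA) throughputs. A slower loop sets one \emph{index-bias} for each slice. Kumar and Sundaresan \cite{ks} proposed such a loop for mean rate guarantees, and pointed out that it needs its own time-scale when the standard fixes the window. Fixing the window has a further consequence. Shadowing and mobility do not average out over it, so the throughputs need not settle anywhere, and the slow loop is no longer solving the dual of a convex program. This paper asks what the slow loop can achieve in that situation, when the guarantees are on the individual windows.

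\subsection{Related Literature}

The gradient scheduler was analyzed in \cite{as,kw,stolyar} by letting the window grow for a fixed channel law. Mean rate guarantees were incorporated through an exponential weight driven by a token counter in \cite{aqs}, through an additive token counter in \cite{mandelli}, and through an additive bias driven by the EWMA in \cite{ks}. Our algorithm takes the exponential weight from \cite{aqs} and the slow, EWMA-driven update from \cite{ks}.

For finite windows, Liew and Zhang \cite{lz} study proportional fairness when the channel does not mix within a window. Hassel et al.\ \cite{hog} approximate the probability of violating a short-term guarantee, and Chen and Jordan \cite{cj} study scheduling under constraints on such probabilities. We know of no earlier result showing that a weight update is optimal for these constraints at a fixed window, on arbitrary or on general ergodic channels.

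An integrator of violations controls their frequency as long as it does not saturate. This observation is standard; see \cite{gc} for its use in conformal prediction and \cite{ko} for a recent use in radio networks. The difficulty here is to show that several competing integrators do not drive one another upwards. In online learning, constraints chosen by an adversary rule out vanishing regret in general \cite{mty}. Liakopoulos et al.\ \cite{liak} recover it for convex problems by requiring the benchmark to be feasible on every block of slots. Our benchmark is of this kind. However, our constraints are nonconvex, the system has memory, and the comparison holds in each slot.

The proof method descends from the theory of gross substitutes \cite{abh,kc} and of standard interference functions \cite{yates}. From there we take the idea of following the largest ratio of two price vectors, and that of a least feasible vector. Kushner and Whiting \cite{kw} used monotonicity of the averaged o.d.e.\ of proportional fair scheduling. We need a comparison between \emph{different} biases along an \emph{unaveraged} channel path, and its validity depends on how the bias enters the index.

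\subsection{Contributions and Outline}

Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:analysis} proves two results, for rate regions with the substitutes property (Condition~\ref{c:sub}) and utilities that satisfy a curvature condition (Condition~\ref{c:tol}).

Theorem~\ref{t:path} holds for every channel sequence. It compares the algorithm with any slowly varying bias sequence, possibly chosen in hindsight, that meets the guarantees with a margin and with bounded bursts. Up to an explicit error, the algorithm has lower biases and higher best-effort throughputs in every slot. If the benchmark stays clear of the bias cap, the algorithm exceeds its violation quota only by a bounded amount. Theorem~\ref{t:erg} locates the long-run biases on stationary ergodic channels, from any initial state and with no mixing assumption.

Section~\ref{sec:limits} gives two converses. Theorem~\ref{t:slow} shows that no online scheduler improves the order of the trade-off in Theorem~\ref{t:path}. Theorem~\ref{t:hard} shows that, for small $a$, choosing capped biases is NP-hard if the curvature condition is strictly violated, or if arbitrary two-UE transmission modes are allowed. The same holds for the additive index and the utility used in \cite{ks}, when the peak rate exceeds one.

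The optimality in Theorems~\ref{t:path} and~\ref{t:erg} is among ways of biasing a given scheduler. We do not claim it among all schedulers.

\section{System Model, Notation, \& Problem Definition}
\label{sec:model}

Slots are indexed by $k$. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinatewise. A scalar added to a vector is added to each coordinate.

\begin{description}
\item[$M$:] The number of UEs. They are partitioned into slices $0,1,\ldots,J$, and $[i]$ is the slice of UE $i$. Slice $0$ is best-effort.

\item[$\cR_k$:] The rate region in slot $k$, a nonempty compact convex subset of $[0,\hat r]^M$. It is revealed at the start of the slot and is unaffected by scheduling decisions.

\item[$U_i$:] The utility of UE $i$. It is $C^3$ on $[0,\hat r]$, with $U_i'>0$ and $U_i''<0$.

\item[$\bt(k)$:] The EWMA throughputs, in $[0,\hat r]^M$. If $\br(k)\in\cR_k$ is allotted, then
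\begin{equation}
\bt(k+1)=(1-a)\bt(k)+a\br(k).
\label{e:ewma}
\end{equation}
The step-size $a\in(0,1)$ is fixed by the window.

\item[$f_{j,k}$:] The \emph{violation function} of slice $j\ge1$ in slot $k$. It is a nonincreasing Borel map from $\mathbb{R}^M$ to $[0,1]$ that depends only on the throughputs in slice $j$.

\item[$\delta_j$:] The violation quota of slice $j$, in $(0,1)$.

\item[$\beta_j(k)$:] The bias of slice $j$, in $[0,\bmax]$. Always, $\beta_0(k)=0$.
\end{description}

The guarantee of slice $j$ is
\begin{equation}
\limsup_{K\to\infty}\frac1K\sum_{k<K}f_{j,k}(\bt(k))\le\delta_j .
\label{e:sla}
\end{equation}
The choice $f=\mathbf{1}\{\theta_i<g\}$ gives an outage guarantee for one UE. Replacing $\theta_i$ by the sum, the minimum or a percentile of the throughputs in a slice gives a guarantee for the slice. The target may vary with $k$. The mean rate guarantee of \cite{ks} is the case $f=[1-\theta_i/\hat r]_0^1$, $\delta=1-g/\hat r$.

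The problem is to choose the biases online so that (\ref{e:sla}) holds and the best-effort UEs lose as little as possible.

\section{Scheduling with Per-Window Guarantees}
\label{sec:alg}

\subsection{Motivation for the algorithm}

With a single rate region and individual minimum rates, the optimal throughput vector maximizes $\sum_i(U_i'(\theta_i)+\nu_i)r_i$, where the $\nu_i\ge0$ are Lagrange multipliers \cite{ks}. The same index can be written as $e^{\beta_i}U_i'(\theta_i)$, with $\nu_i=(e^{\beta_i}-1)U_i'(\theta_i)$. Additive and multiplicative biases are thus interchangeable when the throughputs are constant. They differ when the throughputs fluctuate, and Section~\ref{sec:outline} explains why we choose the latter.

\subsection{Scheduling with a multiplicative index-bias}

Let $w_i(k)=e^{\beta_{[i]}(k)}U_i'(\theta_i(k))$. We consider two ways of filling a slot. The \emph{gradient rule} chooses, with arbitrary tie-breaking,
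\begin{equation}
\br(k)\in\arg\max_{\br\in\cR_k}\bw(k)\cdot\br .
\end{equation}
The \emph{exact rule}, which is natural when a slot has many resource blocks, chooses the unique maximizer over $\cR_k$ of
\begin{equation}
\sum_i e^{\beta_{[i]}(k)}U_i\big((1-a)\theta_i(k)+ar_i\big).
\end{equation}
By the first-order condition, this $\br(k)$ maximizes the linear function with the end-of-slot indices $e^{\beta_{[i]}(k)}U_i'(\theta_i(k+1))$.

Under either rule, each slice $j\ge1$ uses a step-size $0<b\le a$ and sets
\begin{equation}
\beta_j(k+1)=\Big[\beta_j(k)+b\big(f_{j,k}(\bt(k))-\delta_j\big)\Big]_0^{\bmax}.
\label{e:bias}
\end{equation}
A slice needs to observe only its own violations.

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Outline of the analysis: an example}
\label{sec:outline}

Take $U(\theta)=\ln(1+\theta)$. Suppose that a UE is served until its index falls to $0.02$, and then enters a fade during which its EWMA shrinks by a factor of $10$. With no bias it reaches $\theta=49$, and it leaves the fade with index $1/5.9\approx0.17$.

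With the additive bias $0.015$ it reaches $\theta=199$, and it leaves the fade with index $1/20.9+0.015\approx0.06$. The bias has \emph{lowered} its later index, which helps a rival. With the multiplicative bias $e^\beta=4$ it also reaches $199$, but it leaves with index $4/20.9\approx0.19$. The order of the indices is preserved.

We will show that this order is preserved on every channel path. Consequently, when two bias vectors are compared, the slice whose bias is ahead by the most has at least its benchmark throughputs. It then has no more violations than the benchmark, so (\ref{e:bias}) cannot carry its bias much further ahead.

\subsection{Comparison of two runs}

\begin{condition}[Substitutes]
\label{c:sub}
For every $k$, the function $\sigma(\bw)=\max_{\br\in\cR_k}\bw\cdot\br$ satisfies
\[
\sigma(\bw\vee\tilde\bw)+\sigma(\bw\wedge\tilde\bw)\le\sigma(\bw)+\sigma(\tilde\bw)
\]
for all positive vectors $\bw,\tilde\bw$. \hfill$\Box$
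\end{condition}

If a resource serves one UE at a time, at rate $c_i$ for UE $i$, then $\sigma(\bw)=\max_ic_iw_i$ and the condition holds. It is preserved by sums. It therefore covers OFDMA with any number of resource blocks and cells, provided that the rate of a UE on a block does not depend on the other scheduling decisions.

Let $\br$ and $\tilde\br$ be maximizers for $\bw$ and $\tilde\bw$, and let $t>0$. Apply the condition to $\bw$ and $t\tilde\bw$, and bound its left side below by $(\bw\vee t\tilde\bw)\cdot\tilde\br+(\bw\wedge t\tilde\bw)\cdot\br$. This gives
\begin{equation}
\sum_i(w_i-t\tilde w_i)^+(r_i-\tilde r_i)\ge0 .
\label{e:sub}
\end{equation}

Next, let $T_i=-U_i'/U_i''$. This is the extra throughput that offsets one unit of bias in the index.

\begin{condition}[Curvature]
\label{c:tol}
There is a $\rho\in(0,1]$ such that, for all $i$ and all $\theta,r\in[0,\hat r]$,
\[
T_i(\theta)+(r-\theta)T_i'(\theta)\ge\rho\,T_i(\theta).
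\]
\hfill$\Box$
\end{condition}

For the shifted $\alpha$-fair utility $U'(\theta)=(c+\theta)^{-\alpha}$, with any $\alpha,c>0$, we have $T=(c+\theta)/\alpha$. The condition then holds with $\rho=c/(c+\hat r)$. More generally, it holds if $T'\ge0$ and $T-\theta T'>0$. These are Arrow's hypotheses of decreasing absolute and increasing relative risk aversion \cite{arrow}.

Below, $C$ and $C_0$ depend only on $\hat r$, $\rho$, and bounds, uniform in $i$, on the magnitudes of $U_i',U_i'',U_i''',1/U_i'$ and $1/U_i''$. They do not depend on $M$, $a$, $b$, $\bmax$ or the channel.

Consider two runs $(\bt,\bb)$ and $(\tilde\bt,\tilde\bb)$ on the same regions. Their biases need not follow (\ref{e:bias}). Define $\Delta_j=\beta_j-\tilde\beta_j$, so that $\Delta_0=0$, and
\[
y_i=\ln\frac{U_i'(\theta_i)}{U_i'(\tilde\theta_i)}=\int_{\theta_i}^{\tilde\theta_i}\frac{dx}{T_i(x)}.
\]
Then $\ln(w_i/\tilde w_i)=\Delta_{[i]}+y_i$ and $\tilde\theta_i-\theta_i\le Cy_i^+$. The derivative of $(r-x)/T_i(x)$ is $-(T_i+(r-x)T_i')/T_i^2$. Hence, for every $r\in[0,\hat r]$, there is a $q_i\in[\rho,C]$ with
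\begin{equation}
\frac{r-\theta_i}{T_i(\theta_i)}-\frac{r-\tilde\theta_i}{T_i(\tilde\theta_i)}=q_iy_i .
\label{e:q}
\end{equation}

Let $\Lambda=1+\ln M+\bmax$. Put $\eps_0=0$ if both runs use the exact rule. Otherwise put $\eps_0=\sqrt{a\Lambda}$; in that case we assume throughout that $a\Lambda\le1$.

\begin{lemma}
\label{l:comp}
Assume Conditions~\ref{c:sub} and~\ref{c:tol}, and let $0\le b\le a$. Suppose that, from slot $k_0$ to slot $k$, no $\beta_j$ rises by more than $b$ per slot, no $\tilde\beta_j$ falls by more than $b$ per slot, and $\Delta_j\le\mu$ for $0\le j\le J$. Then, for every $i$,
\begin{equation}
\tilde\theta_i(k)-\theta_i(k)\le C_0\Big(\mu-\Delta_{[i]}(k)+\frac ba+\eps_0+\zeta\Big).
\label{e:comp}
\end{equation}
Here $\zeta=0$ if $\bt(k_0)=\tilde\bt(k_0)$. Otherwise $\zeta>0$ is arbitrary, provided that $k-k_0\ge n_0(\zeta)$, where $n_0$ depends neither on $b$ nor on the runs or the regions.
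\end{lemma}

\begin{IEEEproof}
Let $E=\max_i(\Delta_{[i]}+y_i-\mu)^+$. Since $y_i\le\mu-\Delta_{[i]}+E$, it suffices to prove that $E(k)\le C(b/a+\eps_0+\zeta)$. We do so here for two exact runs. The other cases are in the Appendix.

First suppose that UE $i$ gets the same rate $r$ in both runs during a slot. The update (\ref{e:ewma}) is the flow of $\dot\theta=r-\theta$ for time $-\ln(1-a)$. Along this flow, $\dot y_i=-q_iy_i$ by (\ref{e:q}). Since $(1-a)^\rho\le1-\rho a$, we obtain
\begin{equation}
y_i(l+1)\le(1-\rho a)\,y_i(l)^+ .
\label{e:contr}
\end{equation}
As $U_i'$ is decreasing, (\ref{e:contr}) also holds whenever $r_i(l)\ge\tilde r_i(l)$.

Now apply (\ref{e:sub}) to the end-of-slot indices, with $t$ just below their largest ratio. Only the UEs that maximize $\Delta_{[i]}(l)+y_i(l+1)$ have positive coefficients. One of them must therefore have $r_i(l)\ge\tilde r_i(l)$. For this UE,
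\begin{align*}
\Delta_{[i]}(l)+y_i(l+1)&\le\Delta_{[i]}(l)+(1-\rho a)y_i(l)^+\\
&\le\mu+(1-\rho a)E(l),
\end{align*}
where the second step uses $\Delta_{[i]}(l)\le\mu$. Each $\Delta_j$ rises by at most $2b$, so
\begin{equation}
E(l+1)\le(1-\rho a)E(l)+2b .
\label{e:rec}
\end{equation}
Finally, $E(k_0)\le\max_iy_i(k_0)^+\le C$, and $E(k_0)=0$ if the throughputs agree at $k_0$. Iterating (\ref{e:rec}) proves the claim.
\end{IEEEproof}

\subsection{Main result on arbitrary channel sequences}

Let $\tilde\bb(\cdot)$ be any bias sequence, and let $\tilde\bt(\cdot)$ be its run under the same slot rule as the algorithm, from the same $\bt(0)$. We call $\tilde\bb$ an \emph{$(\eps,B)$-benchmark} if no $\tilde\beta_j$ falls by more than $b$ per slot and, for all $j\ge1$ and $k_1\le k_2$,
\begin{multline}
\sum_{k=k_1}^{k_2-1}\big[f_{j,k}(\tilde\bt(k)-\eps)-\delta_j\big]\\
+\frac{\tilde\beta_j(k_1)-\tilde\beta_j(k_2)}{b}\le B .
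\label{e:bench}
\end{multline}
For constant biases, this says that the quota is never exceeded by more than $B$ on any interval, even if the throughputs are lowered by $\eps$. For a time-varying example, divide time into reporting periods of $N$ slots, and let $0\le\eta\le\min_j\delta_j$. A sequence that meets the quotas $\delta_j-\eta$ with margin $\eps$ in each period, and falls by at most $b\eta$ per slot, is an $(\eps,2N)$-benchmark. A benchmark may be chosen with knowledge of the whole future.

Start the algorithm at $\bb(0)=\mathbf{0}$, put $\mu=b(B+2)$, and let
\begin{equation}
\eps\ge C_0\big(b(B+2)+b/a+\eps_0\big).
\label{e:eps}
\end{equation}
We show by induction that $\Delta_j(k)\le\mu$ for all $j$ and $k$. This is true at $k=0$. Suppose that it holds up to slot $k$. By Lemma~\ref{l:comp}, for $l\le k$,
\begin{equation}
\Delta_{[i]}(l)\ge0\ \Longrightarrow\ \theta_i(l)\ge\tilde\theta_i(l)-\eps .
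\label{e:ahead}
\end{equation}
Consider a slice with $\Delta_j(k+1)>0$. Let $k_1$ be the smallest slot such that $\Delta_j>0$ on $[k_1,k+1]$. Then $k_1\ge1$ and $\Delta_j(k_1)\le2b$. For $k_1\le l\le k$ we have $\beta_j(l+1)>0$, so the lower projection in (\ref{e:bias}) is inactive. By (\ref{e:ahead}) and the monotonicity of $f_{j,l}$,
\[
\beta_j(l+1)-\beta_j(l)\le b\big[f_{j,l}(\tilde\bt(l)-\eps)-\delta_j\big].
\]
Summing over $l$ and using (\ref{e:bench}) gives $\Delta_j(k+1)\le2b+bB=\mu$. This completes the induction, and leads to our main result.

\begin{theorem}
\label{t:path}
Assume Conditions~\ref{c:sub} and~\ref{c:tol}. Let $0<b\le a$ and $B\ge0$, let $\eps$ satisfy (\ref{e:eps}), and start (\ref{e:bias}) at $\bb(0)=\mathbf{0}$. For every channel sequence and every $(\eps,B)$-benchmark, the following hold.
\begin{enumerate}
\item In every slot, $\bb(k)\le\tilde\bb(k)+b(B+2)$.
\item In every slot, every best-effort UE has
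\[
\theta_i(k)\ge\tilde\theta_i(k)-\eps .
\]
\item If $\sup_k\tilde\beta_j(k)+b(B+2)<\bmax$, then slice $j$ meets its guarantee (\ref{e:sla}). Indeed, for all $k_1\le k_2$,
\[
\sum_{k=k_1}^{k_2-1}\big[f_{j,k}(\bt(k))-\delta_j\big]\le\frac{\tilde\beta_j(k_2)}{b}+B+2 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 is the induction above. Part 2 is (\ref{e:ahead}) with $\Delta_0=0$. In part 3, the upper projection is never active, by part 1. Hence the sum is at most $(\beta_j(k_2)-\beta_j(k_1))/b$, and part 1 bounds this.
\end{IEEEproof}

The algorithm does not depend on the benchmark. It therefore matches all benchmarks at once, including the one that is best for a particular UE in a particular slot.

\subsection{Ergodic channels and the least feasible bias}

Now let $(\cR_k)_{k\in\mathbb{Z}}$ be stationary and ergodic, and let $f_{j,k}=f_j$. The bursts of violations may be unbounded, and the algorithm may start anywhere.

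\textbf{Steady states.} Fix a constant $\bb$ and use the exact rule. By (\ref{e:rec}) with $b=\mu=0$, two runs approach each other geometrically. Runs started further and further in the past thus converge to a process $\bt^{\bb}(k)$. Each step is continuous in the throughputs and in the region, with the Hausdorff metric. So $\bt^{\bb}(k)$ is a measurable function of the past regions, and it is stationary and ergodic. Letting $k_0\to-\infty$ in Lemma~\ref{l:comp} gives
\begin{equation}
\theta_i^{\bb}(k)\ge\theta_i^{\tilde\bb}(k)-C_0\Big(\max_{0\le j\le J}\Delta_j-\Delta_{[i]}\Big).
\label{e:static}
\end{equation}
In particular, lowering the biases of other slices never lowers the throughput of a UE.

\textbf{The least feasible bias.} For $s\in\mathbb{R}$, let $\cB(s)$ be the set of constant bias vectors such that, for each $j\ge1$,
\[
\mathbb{E}f_j(\bt^{\bb}-s)\le\delta_j-s\quad\text{or}\quad\beta_j=\bmax .
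\]
Positive $s$ tightens the guarantees, and negative $s$ loosens them. Slices at the cap are excused, so $\cB(s)$ is nonempty. By (\ref{e:static}), it is closed under $\wedge$. Hence its coordinatewise infimum $\bb^\circ(s)$ is a limit of its elements. Again by (\ref{e:static}), $\bb^\circ(s)$ is at least as good as every element of $\cB(s)$, for every best-effort UE and in every slot. Also, $\bb^\circ(s)$ is nondecreasing in $s$.

\textbf{Upper bound.} Fix $s>s'>C_0\eps_0$, and take $\eta>0$ with $C_0(3\eta+\eps_0)\le s'$. Fix $\tilde\bb\in\cB(s)$, and let
\[
H(k)=\max_{0\le j\le J}\big(\beta_j(k)-\tilde\beta_j\big).
\]
Take $N\ge4n_0(\eta)/s$. Call slot $k$ \emph{good} if, for all $j\ge1$ with $\tilde\beta_j<\bmax$,
\[
\sum_{l=k}^{k+N-1}\big[f_j(\bt^{\tilde\bb}(l)-s)-\delta_j\big]\le-sN/2 .
\]
By the ergodic theorem, the remaining slots almost surely have a deterministic density $p_N$, and $p_N\to0$ as $N\to\infty$. Let $b$ be so small that $3Nb\le\eta$ and $b/a\le\eta$.

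Suppose that $k$ is good and $H(k)\ge\eta$, and let $j$ attain $H(k+N)$. Biases move by at most $b$ per slot. So, throughout $[k,k+N]$, we have $\Delta_j\ge H(k)-2Nb>0$, while all the differences are at most $\mu=H(k)+Nb$. It follows that $j\ne0$, that $\tilde\beta_j<\bmax$, and that the lower projection is inactive for $j$. After the first $n_0$ slots, Lemma~\ref{l:comp} gives $\theta_i\ge\theta_i^{\tilde\bb}-s$ on slice $j$. Therefore
\[
H(k+N)-H(k)\le b(n_0-sN/2)\le-bsN/4 .
\]

Let $G=(H-2\eta)^+$. The increment $G(k+N)-G(k)$ is always at most $bN$. It is at most $0$ if $k$ is good, and at most $-bsN/4$ if, in addition, $H(k)\ge3\eta$. The partial sums of these increments are bounded. Hence the slots with $H(k)\ge3\eta$ have upper density at most $(1+4/s)p_N$. We may choose $\tilde\bb\le\bb^\circ(s)+\eta$.

\textbf{Lower bound.} Put $\bg=\bb^\circ(-s)$. We first show that
\begin{equation}
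\gamma_j>0\ \Longrightarrow\ \mathbb{E}f_j(\bt^{\bg}+s')>\delta_j+s .
\label{e:subsol}
\end{equation}
Take $0<h<\gamma_j$ with $2C_0h\le s-s'$, and an element of $\cB(-s)$ that is at most $\bg+h$. Lower its $j$th coordinate to $\gamma_j-h$, and call the result $\bb'$. By (\ref{e:static}), the other slices still satisfy their conditions. Since $\bb'\notin\cB(-s)$, we must have $\mathbb{E}f_j(\bt^{\bb'}+s)>\delta_j+s$. On slice $j$, (\ref{e:static}) gives $\bt^{\bb'}+s\ge\bt^{\bg}+s'$. This proves (\ref{e:subsol}).

Now interchange the two runs in the upper bound argument, with $H(k)=\max_{0\le j\le J}(\gamma_j-\beta_j(k))$. Call $k$ good if the $N$-slot sum of $f_j(\bt^{\bg}+s')-\delta_j$ is at least $sN/2$ whenever $\gamma_j>0$. If $k$ is good and $H(k)\ge\eta$, the slice attaining $H(k+N)$ has $\beta_j<\gamma_j$ throughout the block. Thus $\gamma_j>0$, and the upper projection is inactive. After $n_0$ slots, Lemma~\ref{l:comp} gives $\theta_i\le\theta_i^{\bg}+s'$ on that slice. So $H$ again falls by at least $bsN/4$, and the same density bound follows.

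Choosing first $\eta$ small, then $N$ large, and then $b$ small yields the following.

\begin{theorem}
\label{t:erg}
Assume Conditions~\ref{c:sub} and~\ref{c:tol}, a stationary ergodic channel, and time-invariant violation functions. Fix $a$ and $s>C_0\eps_0$. For every $\xi>0$ and all sufficiently small $b$, almost surely and from every initial state,
\begin{equation}
\bb^\circ(-s)-\xi\le\bb(k)\le\bb^\circ(s)+\xi
\label{e:sand}
\end{equation}
outside a set of slots of upper density at most $\xi$. Moreover:
\begin{enumerate}
\item If $\beta_j^\circ(s)+\xi<\bmax$, the left side of (\ref{e:sla}) is at most $\delta_j+\xi$.
\item Under the exact rule, if $\bb^\circ(\cdot)$ is continuous at $0$, the upper time average of
\[
\|\bb(k)-\bb^\circ(0)\|_\infty+\|\bt(k)-\bt^{\bb^\circ(0)}(k)\|_\infty
\]
tends to $0$ as $b\to0$, for each fixed $a\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
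We have proved (\ref{e:sand}). For part 1, summing (\ref{e:bias}) bounds the excess violations by $\bmax/b$ plus the number of slots at the cap. For part 2, take $s$ and $\xi$ small in (\ref{e:sand}). Then apply Lemma~\ref{l:comp} in both directions over the $n_0$ slots preceding $k$.
\end{IEEEproof}

Since $\bb^\circ(\cdot)$ is monotone, it has at most countably many discontinuities. The hypothesis of part 2 therefore holds for all but countably many small shifts $s$ of the guarantees.

The theorem also bears on admission control. Suppose that, for arbitrarily small $b$, some bias spends a fixed positive fraction of the time at the cap. Then $\beta_j^\circ(s)=\bmax$, so no constant biases below the cap meet all the guarantees tightened by $s$.

\section{Limits of Index-Bias Scheduling}
\label{sec:limits}

\subsection{The slow time-scale is necessary}

Use the exact rule, and let $B\ge1/a$. For small $\eps$, the choice $b=\eps/(4C_0B)$ satisfies (\ref{e:eps}). Theorem~\ref{t:path} then gives accuracy $\eps$ with $O(B/\eps)$ excess violations, for a fixed cap. This order cannot be improved, even by a scheduler that does not use indices.

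\begin{theorem}
\label{t:slow}
Take two UEs with a common utility satisfying Condition~\ref{c:tol}, the region $\{\br\ge\mathbf{0}:r_0+r_1\le\hat r\}$, and $\bt(0)=(\hat r/2,\hat r/2)$. UE $0$ is best-effort. UE $1$ has an outage guarantee with quota $1/2$, whose target is revealed slot by slot. There is a $c>0$ such that the following holds for all small $\eps$ and all integers $B\ge1$. Suppose that an online scheduler always satisfies part 2 of Theorem~\ref{t:path} against every constant $(\eps,B)$-benchmark under the exact rule. Then, on some instance, it exceeds the quota over an interval by at least $cB/\eps$, although a constant bias would have had no violation.
\end{theorem}

\begin{IEEEproof}
Fix a small $\bar\beta\in(0,\bmax/2]$. For $\beta\in[0,\bar\beta]$, let $x(\beta)$ solve $e^\beta U'(x)=U'(\hat r-x)$. This function is continuous and strictly increasing, with $x(0)=\hat r/2$. The point $(\hat r-x(\beta),x(\beta))$ is fixed under the exact rule with bias $\beta$. By Lemma~\ref{l:comp}, the run with that bias converges to it, uniformly in $\beta$.

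Impose no demand until all these runs are within $\eps/2$ of their limits. Then impose the targets $g_l=\hat r/2+4\eps l$ for $B$ slots each, for $l=1,\ldots,L$, where $L$ is the largest integer with $g_L+4\eps\le x(\bar\beta)$. Impose no demand afterwards. The bias $\bar\beta$ has no violation.

Consider the instance in which the demands stop after stage $l$. The bias with $x(\beta)=g_l-2\eps$ meets the earlier targets with margin $\eps$. It has at most $B$ violations in all, so it is a benchmark. Since $\theta_0+\theta_1\le\hat r$ for any scheduler, matching this benchmark forces $\theta_1\le x(\beta)+3\eps/2<g_l$ throughout stage $l$.

An online scheduler cannot tell this instance from the full one during stage $l$. It thus has $LB$ consecutive violations on the full instance, and $L$ is of order $1/\eps$.
\end{IEEEproof}

\subsection{Additive biases, other utilities, and other regions}

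Let all UEs have one utility $U$, and consider two indices:
\begin{align*}
w(\theta,\beta)&=e^\beta U'(\theta), & T&=-U'/U'',\\
w(\theta,\beta)&=U'(\theta)+\beta, & T&=-1/U''.
\end{align*}
In both cases $T=-\partial_\beta w/\partial_\theta w$. The gradient rule evaluates $w$ at the start of the slot, and the exact rule at its end.

\begin{theorem}
\label{t:hard}
Fix $U$, one of the two indices, $\hat r$ and $\bmax>0$. Suppose that either
\begin{enumerate}
\item[(a)] $T(\theta)+(r-\theta)T'(\theta)<0$ for some $\theta,r\in[0,\hat r]$, and each region serves one UE at a time; or
\item[(b)] regions may contain arbitrary modes that serve two UEs together.
\end{enumerate}
There are $g,a_0>0$ with the following property, for each fixed $a\le a_0$ and either rule. Given a periodic channel with $\bt(0)=\mathbf{0}$, in which each biased UE is its own slice, it is NP-hard to distinguish these cases:
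\begin{itemize}
\item Some constant bias vector gives every biased UE a throughput of at least $2g$ in at least $1/(2a)$ slots of each period.
\item Every constant bias vector leaves some biased UE with no service at all.
\end{itemize}
\end{theorem}

The proof is in the Appendix. The theorem implies that feasibility of outage guarantees is NP-hard to decide, even with a factor of two to spare in the rate. The proof also shows that the feasible biases need not have a least element.

For the multiplicative index, case (a) shows that Condition~\ref{c:tol} is sharp, apart from the borderline $\rho=0$. For the additive index with $U'=(c+\theta)^{-\alpha}$, the quantity $T-\theta T'$ has the sign of $c-\alpha\theta$. Case (a) therefore applies whenever $\hat r>c/\alpha$, and in particular to $\ln(1+\theta)$ when $\hat r>1$. This does not conflict with \cite{ks}, where the channel averages out within the window and the cap is chosen to suit the instance.

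\section{Conclusion}

For OFDMA-type regions and shifted $\alpha$-fair utilities, a multiplicative bias driven by each slice's own violations is, up to the margin (\ref{e:eps}), as good as any slowly varying benchmark chosen in hindsight. This holds for all monotone per-window guarantees, on every channel sequence, and for each best-effort UE in each slot. The form of the bias matters, since the same tuning problem is NP-hard for a capped additive bias.

Our constants deteriorate when the peak rate is large compared with the shift $c$, and the unshifted logarithm is not covered. Throughput is measured by the scheduler's own EWMA, and we have not treated sliding windows. It also remains open how much a scheduler that predicts the channel can gain over the best slow bias.

\section*{Appendix}

\subsection*{Lemma~\ref{l:comp} for the gradient rule}

Here each run may use either rule. Put $\lambda=\sqrt{\Lambda/a}$, so that $\lambda\ge1$ and $\lambda a\le1$. Define
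\[
z_i=\Delta_{[i]}+y_i-\mu,\quad p_i=w_iT_i(\theta_i)e^{\lambda z_i},\quad P=\sum_ip_i .
\]
Integrating (\ref{e:sub}) against $t^{\lambda-1}dt$ over $(0,\infty)$ shows that
\[
\sum_iw_i(w_i/\tilde w_i)^\lambda(r_i-\tilde r_i)\ge0
\]
for the indices that the two rules actually maximize. These differ from the start-of-slot indices by factors $e^{O(a)}$. Replacing them changes each coefficient by a factor $1+O(\lambda a)$. Hence, with all quantities evaluated in slot $l$,
\begin{equation}
\sum_ip_i\frac{r_i-\tilde r_i}{T_i(\theta_i)}\ge-C\lambda aP .
\label{e:soft}
\end{equation}

By Taylor's formula and (\ref{e:q}) with $r=\tilde r_i$,
\[
y_i(l+1)-y_i(l)=-a\frac{r_i-\tilde r_i}{T_i(\theta_i)}-aq_iy_i+O(a^2).
\]
Since $b\le a$, the factor $w_iT_i$ is multiplied by at most $e^{Ca}$ in a slot. Therefore
\[
\frac{p_i(l+1)}{p_i(l)}\le\exp\big(Ca+2\lambda b+\lambda[y_i(l+1)-y_i(l)]\big).
\]
The exponent is $O(\lambda a)$. Expand the exponential, sum over $i$, and use (\ref{e:soft}) and $y_i\ge z_i$. This gives
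\[
P(l+1)\le P(l)+a\sum_ip_i(K-q_i\lambda z_i),
\]
where $K=C(1+\lambda b/a+\lambda^2a)\ge1$.

For $q\in[\rho,C]$,
\[
\max_{u\in\mathbb{R}}e^u(K+1-qu)=qe^{(K+1)/q-1}\le Ce^{CK}.
\]
Also, $1/C\le w_iT_i\le Ce^{\bmax}$. Consequently,
\[
P(l+1)\le(1-a)P(l)+aCe^{\Lambda+CK}.
\]
Let $Y=\max_iy_i(k_0)^+$, so that $Y\le C$ and $P(k_0)\le Ce^{\Lambda+\lambda Y}$. Iterating, we obtain
\[
e^{\lambda z_i(k)}\le Ce^\Lambda\big(e^{\lambda Y-a(k-k_0)}+e^{CK}\big).
\]
Once $k-k_0\ge\lambda Y/a$, which is immediate if $Y=0$, it follows that
\[
E(k)\le C(\Lambda+K)/\lambda\le C\big(\sqrt{a\Lambda}+b/a\big).
\]
This is the bound needed in Lemma~\ref{l:comp}. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{t:hard}}

We reduce from CNF satisfiability. There is one biased UE for each variable and one for each clause. Durations are measured in units of $1/a$ slots, rounded up.

A period consists of \emph{episodes}, each followed by an idle stretch of duration $\ln(1/a)$. Thus all throughputs are $O(a)$ when an episode begins. Unless stated otherwise, a UE is offered rate zero. If one of two alternatives leads in index times rate by more than a suitable $O(a)$, both rules give it the entire slot. All constants below are independent of the formula and of $a$.

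\textbf{Reversing the effect of a bias.} Assume (a). By continuity, the strict inequality holds at some $\theta^\circ,r^\circ\in(0,\hat r)$. For small $\beta\ge0$, define $\Theta(\beta)<\hat r$ by $w(\Theta(\beta),\beta)=w(\theta^\circ,0)$. Then $\Theta'(0)=T(\theta^\circ)$.

Offer a variable UE the rate $\hat r$ for a duration $t_1$. In each slot it competes with a different best-effort UE, which is offered the rate $\hat r\,w(\theta^\circ,0)/w(0,0)<\hat r$. With bias $\beta$, the variable UE wins when its throughput is below $\Theta(\beta)-O(a)$, and loses when it is above $\Theta(\beta)+O(a)$. For $t_1$ large enough, it therefore ends at $\Theta(\beta)+O(a)$.

Next, offer it the rate $r^\circ$, with no competitor, for a duration $t_2$. Its index becomes $W(\beta)+O(a)$, where
\[
W(\beta)=w\big(r^\circ+(\Theta(\beta)-r^\circ)e^{-t_2},\beta\big).
\]
With $u(t)=r^\circ+(\theta^\circ-r^\circ)e^{-t}$, we have
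\[
W'(0)=|\partial_\theta w(u(t_2),0)|\,\big[T(u(t_2))-e^{-t_2}T(\theta^\circ)\big].
\]
By (a), $e^tT(u(t))$ has negative derivative at $t=0$. So $W'(0)<0$ for small $t_2$. Fix such a $t_2$, and a small $\bar\beta\in(0,\bmax]$ such that $W$ is strictly decreasing on $[0,\bar\beta]$. Call a variable \emph{true} if its bias exceeds $\bar\beta/2$.

\textbf{Literals.} Each occurrence of a literal gets one episode. It ends with a contest of duration $t_3$ between the clause UE and the variable UE. They are offered rates $c,c'\in(0,\hat r]$ with $c\,w(0,\bmax)=c'L$, for a level $L$ chosen as follows.

For a positive literal, the contest follows the two steps above, and $W(\bar\beta)<L<W(\bar\beta/2)$. For a negative literal, the contest is the whole episode, and $w(0,0)<L<w(0,\bar\beta/2)$.

Throughputs move by at most $\hat r(t_3+a)$ during a contest. Thus, for small $t_3$ and then small $a$, the strict inequalities give two facts.
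\begin{enumerate}
\item If the literal is false, the clause UE gets no service in the episode, whatever its own bias.
\item If the literal is true, the variable has bias $0$ or $\bar\beta$, and the clause has bias $\bmax$, then the clause UE gets every slot of the contest.
\end{enumerate}

In case (b), take $\bar\beta=\bmax$ and change only the positive episode. For a duration $t_3$, offer two modes. One serves both the variable and the clause at rate $c$, and the other serves a best-effort UE at rate $c'$. Choose the rates so that $c'w(0,0)=c(L+w(0,\bmax))$, with $w(0,\bar\beta/2)<L<w(0,\bar\beta)$. Both facts again hold.

\textbf{The reduction.} Add, for each variable UE, an episode of duration $t_3$ in which it alone is offered $\hat r$. Let $c_0$ be the smallest contest rate, and choose $g>0$ with $4g<c_0(1-e^{-t_3})$. A UE that is served throughout one of these episodes, or throughout a contest, reaches $4g$. For small $a$, it then stays above $2g$ for at least $1/(2a)$ idle slots.

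If the formula is satisfiable, fact 2 puts us in the first case of the theorem. If it is not, every bias vector falsifies some clause, whose UE is never served, by fact 1. For fixed $a$, the instance has polynomial size and uses a fixed finite set of rates. This proves the theorem.

Finally, consider the single clause $x\vee y$. There are feasible vectors with $\beta_x=0$ and feasible vectors with $\beta_y=0$, but none with both. Hence there is no least feasible vector. \hfill$\Box$

\end{document}
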